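# How Far Source Samples Reduce the Generalization Error of the α-Weighted Gibbs Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-weighted Gibbs algorithm fits $m$ target samples and $n$ source samples jointly. We determine how far its distribution-free generalization bounds can be improved, for every atomless pair of distributions, every temperature, and every α that weights a target sample at least as heavily as a source sample. If a source sample has $r$ times the weight of a target sample, the answer is governed by the effective sample size $M$ given by $1/M=\int dP_t^2/(m\,dP_t+r^2n\,dP_s)$. Over classes of $e^d$ hypotheses with losses in $[0,1]$ and $d\gg\log(2+n/m)$, the largest generalization error at low temperature is $\sqrt{d/(2M)}$, including the constant, up to an additive term of order $d/m$. A variational formula gives matching bounds at high temperature. The additive term reflects a real transition. At zero temperature it is absent when $r=1$, but for every $r<1$ the algorithm can memorize of order $\min\{m,d/\log(m+n)\}$ target samples, even when source and target are identical.

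## I. Introduction

A learner with few samples from its target task can add a larger sample from a source task and minimize a weighted average of the two training errors. The target samples usually receive more weight, for instance by being repeated. One hopes that the source samples will keep the learner from overfitting them. Experiments show both this effect and its breakdown under heavy repetition [3], [4].

Ben-David et al. [2] analyzed this method, α-weighted empirical risk minimization (ERM), by uniform convergence. Bu et al. [1] studied its Gibbs version at inverse temperature $\gamma$ and expressed its generalization error on the target as a conditional symmetrized KL information. They deduced a distribution-free bound of order $\gamma\alpha/m$, which is $\gamma/(m+n)$ when all samples have equal weight. They also computed the limit of the error for smooth parametric models with equal weights.

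These results leave open what the source samples contribute in general. The bound $\gamma\alpha/m$ records only the weight of one target sample. It is the same for a perfect source and an irrelevant one, and it is void for ERM. The parametric limit concerns one fixed regular model. We know of no result that determines the worst-case error as a function of the two distributions, the weight and the temperature.

We address this question for bounded losses. The contributions are the following.

- We identify the worst-case generalization error at low temperature, with its leading constant (Theorem 1). Multiplying the relative weight of a target sample by $k$ divides the value of the source sample by $k^2$. As a result, at fixed α, *more* source data can increase the error.
- We give upper and lower bounds at every temperature (Theorem 2). They match up to universal constants whenever the bound $\gamma\alpha/m$ is below one. At all other temperatures they match up to constants and an additive $O(d/m)$.
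- We construct an example showing that the additive term is needed, up to a logarithm, as soon as the weights are unequal (Theorem 3). The worst-case error of α-weighted ERM can therefore jump by a polynomial factor at $\alpha=m/(m+n)$. Theorem 4 gives the corresponding result for VC classes.

## II. Problem Formulation

Let $D_s=\{Z_i^s\}_{i=1}^n$ and $D_t=\{Z_j^t\}_{j=1}^m$ be independent i.i.d. samples from distributions $P_s$ and $P_t$ on $\mathcal Z$, with $m,n\ge1$. A learning problem consists of a finite class $\mathcal W$, a measurable loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$, and a prior $\pi$ with full support. Write $L_E(w,D)$ for the average loss on $D$ and $L_P(w)$ for the expected loss under $P_t$. As in [1], the generalization error of an algorithm with output $W$ is
$$\mathrm{gen}=\mathbb E\,[L_P(W)-L_E(W,D_t)].$$

### A. Transfer Learning with Gibbs Algorithms

The **α-weighted Gibbs algorithm** draws $W$ with probability proportional to
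$$\pi(w)\exp\big(-\gamma[\alpha L_E(w,D_t)+(1-\alpha)L_E(w,D_s)]\big).$$
The weights of one target sample and one source sample, and their ratio, are
$$a=\frac{\gamma\alpha}{m},\qquad b=\frac{\gamma(1-\alpha)}{n},\qquad r=\frac{(1-\alpha)m}{\alpha n}.$$
We assume $m/(m+n)\le\alpha\le1$, that is, $0\le r\le1$. We call the case $r=1$ *pooling*.

We allow $\gamma=\infty$, meaning the limit $\gamma\to\infty$. This is **α-weighted ERM** with ties broken according to $\pi$. In that case $a-b$ is read as $0$ if $r=1$ and as $\infty$ otherwise.

The **two-stage Gibbs algorithm** of [1] first learns a shared parameter from $D_s$. It then draws a task-specific parameter in $\mathcal W_c$ from the Gibbs distribution of $D_t$ alone.

### B. Worst-Case Generalization Error

Fix $P_s,P_t,m,n,\alpha,\gamma$ and $d\ge1$. For the α-weighted Gibbs algorithm, define
$$G=\sup\{\mathrm{gen}:\ (\mathcal W,\ell,\pi)\text{ with }\log|\mathcal W|\le d\}.$$
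Thus $G$ is the best possible bound in terms of these parameters. Theorems 3 and 4 of [1] give
$$G\le\min\Big\{\frac a2,\ \sqrt{\frac d{2m}}\Big\}.\tag{1}$$

### C. Information Measures

Define
$$\nu=mP_t+r^2nP_s,\qquad N=m+r^2n,\qquad f=\frac{dP_t}{d\nu}\in\Big[0,\frac1m\Big].$$
The *effective sample size* $M$ is given by
$$\frac1M=\int f\,dP_t=\int f^2\,d\nu=\frac{1+\chi^2(P_t\,\|\,\nu/N)}{N}.\tag{2}$$
The divergence in (2) is a multiple of the skewed Le Cam divergence [5]. We have $m\le M\le N$, with $M=m$ for mutually singular distributions and $M=N$ for identical ones.

To include the temperature, put $\bar a=\min\{a,1\}$ and
$$\Psi=\sup\Big\{\int\theta\,dP_t:\ \theta:\mathcal Z\to[0,\bar a],\ \int\theta^2d\nu\le d\Big\}.\tag{3}$$
By Cauchy–Schwarz, $\Psi\le\sqrt{d/M}$. Equality holds if $\sqrt{dM}\le\bar am$, since $\theta=\sqrt{dM}f$ is then feasible. If $P_s=P_t$, then $\Psi=\min\{\bar a,\sqrt{d/N}\}$.

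Logarithms are natural. The letters $c,C$ denote positive constants that depend only on their subscripts. We write $\asymp$ for equality up to such constants, and $\sim$ when a ratio tends to one.

## III. Related Work

**Generalization Error of the Gibbs Algorithm:** For a single sample, bounds of order $\gamma/m$ appear in [6], [7]. Zhu and Bu [8] find the sharp asymptotic constant at fixed $\gamma$ through a variance expansion. Chu and Raginsky [9] give two-sided estimates for Gibbs averages of Gaussian processes, which grow linearly in the inverse temperature and then saturate. Our case $\alpha=1$ is a counterpart of this known behavior. The new problem is to determine the share of the overfitting that falls on one of two unequally weighted samples.

**Other Analyses of Transfer Learning:** The uniform deviation bounds of [2], [10] control the weighted sum of the source and target gaps, and do not separate the two. Wu et al. [11] compare the target risk with the weighted empirical risk, using mutual information and KL divergence. Minimax results such as [12], [13] concern the excess risk, which is a different quantity.

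**Hiding a Sample Among Others:** Haghtalab et al. [14] bound a generalization error of ERM at one point by hiding that point among artificial samples. Feldman et al. [15] use a related argument in privacy. From these works we take the idea of splitting off the part of $P_t$ that $P_s$ covers. Their arguments rely on exchangeability, which fails when $r<1$, and Theorem 3 shows that the conclusion then changes too.

**Techniques:** We replace exchangeability by a comparison of leave-one-out posteriors, combined with a change of temperature. Leave-one-out posteriors and the random energy model used in Appendix C are standard in the theory of spin glasses [16]. The smoothed-maximum form of Lindeberg's method follows Chatterjee [17].

## IV. Worst-Case Generalization Error of Transfer Learning

### A. Sharp Characterization at Low Temperature

**Theorem 1** (Proved in Appendices B and C). *Let $\varepsilon\in(0,1)$. For all $P_s,P_t$ and $\gamma\in(0,\infty]$,*
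$$G\le(1+\varepsilon)\frac{\sqrt{d/2}+2}{\sqrt M}+\frac{73\,d}{\varepsilon^2m}.\tag{4}$$
*If $P_s,P_t$ are atomless, $a\ge1$ and $d\ge C_\varepsilon\log(2N/m)$, then*
$$G\ge(1-\varepsilon)\sqrt{\frac d{2M}}-\frac{C_\varepsilon d}{m}.\tag{5}$$
*In particular, for atomless distributions and $a\ge1$, we have $G\sim\sqrt{d/(2M)}$ whenever $d/\log(2N/m)\to\infty$ and $dM/m^2\to0$.*

In this regime, $m$ can be replaced by $M$ in the second term of (1), and by nothing asymptotically larger. The lower bound holds for each pair $(P_s,P_t)$ separately.

### B. Example: Partial Overlap

Let $P_t=(1-p)P_s+pQ$, where $p<1$ and $Q$ is singular to $P_s$. Then
$$\frac1M=\frac pm+\frac{(1-p)^2}{(1-p)m+r^2n}.$$
The source reduces overfitting only on the part of the target that it covers, and there it counts as $r^2n$ samples.

**Remark 1** (More source data can increase overfitting). Let $P_s=P_t$ be atomless, fix $\alpha\in(0,1)$, and take $a\ge1$ and $1\ll d\ll m$. Then
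$$M=m+\Big(\frac{1-\alpha}{\alpha}\Big)^2\frac{m^2}{n},$$
which decreases in $n$. As $n/m$ grows from $(1-\alpha)/\alpha$ to infinity, the asymptotic value of $G$ rises from $\sqrt{\alpha d/(2m)}$ to $\sqrt{d/(2m)}$. In the worst case the source helps through its sampling noise, and at fixed α this noise vanishes.

**Remark 2** (Choice of discrepancy measure). Let $\rho=dP_t/dP_s$. Then $f=\rho/(m\rho+r^2n)$ is concave in $\rho$, so Jensen's inequality gives
$$M\ge m+\frac{r^2n}{1+\chi^2(P_t\|P_s)}.$$
A bound on the KL divergence guarantees much less. Suppose $u=\log(r^2n/m)\ge1$, and take $P_t=(1-1/u)P_s+P_s(\cdot|A)/u$ with $P_s(A)=e^{-u}/u$. Convexity gives $D(P_t\|P_s)\le2$. However, $f\ge1/(2m)$ on $A$, so $M\le2m\log(r^2n/m)$.

### C. Matching Bounds at Every Temperature

**Theorem 2** (Proved in Appendices B and C). *For all $P_s,P_t$ and $\gamma\in(0,\infty]$,*
$$G\le8e^{a-b}\,\Psi\qquad\text{and}\qquad G\le C\Big(\Psi+\frac{d/m}{\log(e+d/(m\Psi))}\Big).\tag{6}$$
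*If $P_s,P_t$ are atomless and $d\ge4\log(2N/m)$, then*
$$G\ge\Psi/840.\tag{7}$$
*The lower bound already holds for uniform priors and $\{0,1\}$-valued losses.*

Under the assumptions of (7), $G\asymp\Psi$ whenever $a-b\le2$. This includes the whole range in which the bound $a/2$ is nonvacuous.

**Remark 3** (Comparison with [1]). For $P_s=P_t$ and $a\le1$, we get $G\asymp\min\{a,\sqrt{d/N}\}$. The bound $a/2$ thus has the right order for $a\le\sqrt{d/N}$, and loses a factor of order $a\sqrt{N/d}$ beyond that point. By [1, Theorem 1], for $0<\alpha<1$ and finite $\gamma$, the supremum of the symmetrized KL information $I_{\rm SKL}(W;D_t|D_s)$ is $\gamma\alpha G$. Our estimates therefore apply to it as well.

**Remark 4** (Two-stage algorithm). Let $\log|\mathcal W_c|\le d_c$. Given the shared parameter, the second stage is the case $\alpha=1$. Conversely, every problem with $\alpha=1$ arises from a loss that ignores the shared parameter. So the worst-case error of the two-stage algorithm is $G$ with $d=d_c$ and $M=N=m$, whatever the source. In the asymptotic regime of Theorem 1, the ratio of the worst-case errors of the α-weighted and two-stage algorithms is asymptotic to $\sqrt{dm/(d_cM)}$.

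## V. Asymptotic Behavior and Memorization

### A. Memorization Under Unequal Weights

The next result shows that the factor $e^{a-b}$ and the additive term in (6) cannot both be removed.

**Theorem 3** (Proved in Appendix D). *Let $P_s,P_t$ be atomless and $\Lambda=2\log(4(m+n))$. If $d\ge\Lambda$ and $a-b\ge\Lambda$, then*
$$G\ge\frac18\min\Big\{1,\frac d{m\Lambda}\Big\}.$$
*The condition on $a-b$ holds for α-weighted ERM with any $\alpha>m/(m+n)$.*

**Corollary 1.** *Under the assumptions of Theorem 3, suppose that $d\le m$ and $dM/m^2\ge(m+n)^\delta$ for some $\delta>0$. Then*
$$\frac{c\,d}{m\log(m+n)}\le G\le\frac{C_\delta\,d}{m\log(m+n)}.$$

*Proof.* The lower bound is Theorem 3. Since $\Psi\le\sqrt{d/M}$, we have $d/(m\Psi)\ge(m+n)^{\delta/2}$, and (6) gives the upper bound. ∎

For $r<1$ there are thus two regimes, separated by $dM\approx m^2$. Table I summarizes them.

**Table I.** Worst-case generalization error at $\gamma=\infty$, for atomless $P_s=P_t$ and $\log(m+n)\ll d,d_c\ll m$.

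| Algorithm | Bound (1) | $dM\ll m^2$ | $dM\ge m^2(m+n)^\delta$ |
|---|---|---|---|
| Two-stage | $\sqrt{d_c/(2m)}$ | $\sim\sqrt{d_c/(2m)}$ | does not occur |
| Pooled, $r=1$ | $\sqrt{d/(2m)}$ | $\sim\sqrt{d/(2(m+n))}$ | $\asymp\sqrt{d/(m+n)}$ |
| Weighted, $r<1$ | $\sqrt{d/(2m)}$ | $\sim\sqrt{d/(2(m+r^2n))}$ | $\asymp_\delta d/(m\log(m+n))$ |

**Remark 5** (Discontinuity at pooling). Take $P_s=P_t$, $d=\sqrt m$ and $n=m^3$. Pooled ERM has $G\asymp m^{-5/4}$, while every $r\in[1/2,1)$ gives $G\asymp m^{-1/2}/\log m$. The transition also occurs at finite temperature. For $r=1/2$, the first rate holds at $\gamma=2m+n$ and the second at $\gamma=(2m+n)\Lambda$.

### B. VC Classes

In the setting of [2], the lower bound holds without the logarithm.

**Theorem 4** (Proved in Appendix D). *Let $\mathcal W$ be countable, and let $\{\ell(w,\cdot)\}$ be a $\{0,1\}$-valued class of VC dimension at most $V$, where $V\ge1$. Every α-weighted ERM, with any tie-breaking rule, satisfies*
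$$\mathrm{gen}\le C\Big(\sqrt{\frac VM}+\frac{V\log(m+n)}m\Big).$$
*If $P_s,P_t$ are atomless, $r<1$ and $V\ge6\log(2N/m)$, there is such a class, which can be taken finite, on which α-weighted ERM with uniform tie-breaking satisfies*
$$\mathrm{gen}\ge c\min\Big\{1,\ \sqrt{\frac VM}+\frac Vm\Big\}.$$

## VI. Conclusion

The worst-case generalization error of the α-weighted Gibbs algorithm has two parts. The first is determined by a Le Cam divergence in which the source counts as $r^2n$ samples. The second comes from memorization. It requires unequal weights and low temperature, and in the regime of Corollary 1 it decreases only logarithmically in $n$.

Some cases remain open. We do not treat $\alpha<m/(m+n)$. When $\Psi\ll d/m$, our bounds on the memorization term need not match if $1\ll a-b<\Lambda$. For $a-b\ge\Lambda$ they can differ by a logarithmic factor if $d/(m\Psi)$ grows more slowly than every power of $m+n$.

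## Appendix A. Comparing Target and Source Samples

Put $X_z(w)=\frac12-\ell(w,z)\in[-\frac12,\frac12]$. For a finite measure $Q$, write $Q(g)=\int g\,dQ$, and let $|Q|$ be its total mass. For nonzero $Q$ on $\mathcal Z$, let $X_Q(w)=|Q|^{-1}\int X_z(w)\,Q(dz)$. Terms that involve a zero measure are omitted throughout. In particular, source terms are absent when $r=0$.

### A.1 Local Generalization Errors

For a distribution $\mu$ on $\mathcal W$ and $u>0$, let $\mu^{u,z}\propto\mu e^{uX_z}$ and
$$R_u(\mu;z,z')=\mu^{u,z}(X_z-X_{z'})-\mu^{u,z'}(X_z-X_{z'}).$$

**Lemma 1.** *We have $0\le R_u\le\min\{u,2\}$. If $\tilde\mu\propto\mu e^h$ with $\max h-\min h\le L$, then for all $u,u'>0$,*
$$\frac{R_u(\mu;z,z')}{u}\le e^{L+|u-u'|}\,\frac{R_{u'}(\tilde\mu;z,z')}{u'}.$$

*Proof.* Let $\mu_s\propto\mu\exp(u(sX_z+(1-s)X_{z'}))$. Differentiating in $s$ gives
$$R_u(\mu;z,z')=u\int_0^1\mathrm{Var}_{\mu_s}(X_z-X_{z'})\,ds.$$
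The first claim follows from $|X_z-X_{z'}|\le1$.

Define $\tilde\mu_s$ in the same way from $\tilde\mu$ and $u'$. It is an exponential tilt of $\mu_s$ by a function of oscillation at most $L+|u-u'|$. Hence $\mu_s\le e^{L+|u-u'|}\tilde\mu_s$ pointwise. The same inequality holds for variances, because $\mathrm{Var}_\mu(g)=\min_x\mu((g-x)^2)$. ∎

In the rest of this subsection, $a$ and $b$ are finite and we do not require $b\le a$. Let $\mu_{j,i}$ be the posterior built with these weights from the first $j$ target samples and the first $i$ source samples. For a finite measure $Q$ on $\mathcal Z$, define
$$g_t(Q)=\frac1{2|Q|}\,\mathbb E\iint R_a(\mu_{m-1,n};z,z')\,Q(dz)Q(dz'),$$
$$g_s(Q)=\frac1{2|Q|}\,\mathbb E\iint R_b(\mu_{m,n-1};z,z')\,Q(dz)Q(dz').$$
Both are nonnegative. By symmetry in $z$ and $z'$,
$$\iint R_u(\mu;z,z')\,Q(dz)Q(dz')=2|Q|\int\mu^{u,z}(X_z-X_Q)\,Q(dz).$$
Moreover, $\mu_{m-1,n}^{a,z}$ is the full posterior when $Z_m^t=z$, and likewise for the source. The posterior is symmetric within each sample, so for bounded $\varphi\ge0$,
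$$\begin{aligned}g_t(\varphi P_t)&=\frac1m\,\mathbb E\sum_j\varphi(Z_j^t)\,(X_{Z_j^t}-X_{\varphi P_t})(W),\\ g_s(\varphi P_s)&=\frac1n\,\mathbb E\sum_i\varphi(Z_i^s)\,(X_{Z_i^s}-X_{\varphi P_s})(W).\end{aligned}\tag{8}$$
In particular, $\mathrm{gen}=g_t(P_t)$.

The measures $\mu_{m-1,n}$ and $\mu_{m,n-1}$ differ by a tilt of oscillation at most $a+b$. Applying Lemma 1 in both directions gives
$$e^{-2\max\{a,b\}}\,g_t(Q)\le\frac ab\,g_s(Q)\le e^{2\max\{a,b\}}\,g_t(Q).\tag{9}$$

### A.2 A Bound at Moderate Temperature

We use the following maximal inequality [18, Theorem 2.9 and Corollary 2.6]. Suppose that for each of at most $e^d$ values of $w$, the variables $\xi_i(w)$ are independent, with $|\xi_i(w)|\le u$ and $\sum_i\mathbb E\xi_i(w)^2\le\sigma^2$. Then
$$\mathbb E\max_w\sum_i(\xi_i(w)-\mathbb E\xi_i(w))\le\sigma\sqrt{2d}+ud/3.\tag{10}$$

**Proposition 1.** *Let $\gamma<\infty$ and $r\le1$. For measurable $B\subseteq\mathcal Z$, put $f_B=f1_B$, $v=\nu(f_B^2)$ and*
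$$\Phi=\sqrt{dv/2}+d\|f_B\|_\infty/6+2\sqrt v.$$
*Then*
$$\mathrm{gen}\le2\bar aP_t(B^c)+\min\{e^{2a},2e^{a-b}\}\,\Phi.$$

*Proof.* **Restriction to $B$.** Let $Q=1_BP_t$. In the double integral that defines $g_t(P_t)$, the set $B\times B$ contributes $|Q|g_t(Q)$. Its complement has measure at most $2P_t(B^c)$, and $R_a\le2\bar a$. Hence
$$\mathrm{gen}\le g_t(Q)+2\bar aP_t(B^c).$$

**Splitting $Q$.** Since $Q=f_B\nu$, we have $Q=Q_1+Q_2$ with
$$Q_1=mf_BP_t,\qquad Q_2=r^2nf_BP_s=(1_B-mf_B)P_t.$$
Let $\sigma_t^2=mP_t(f_B^2)$ and $\sigma_s^2=r^2nP_s(f_B^2)$, so that $\sigma_t^2+\sigma_s^2=v$.

Put $\lambda=|Q_1|/|Q|$ and $\psi=mf_B-\lambda1_B$. Since $X_Q=\lambda X_{Q_1}+(1-\lambda)X_{Q_2}$, the first line of (8) gives
$$g_t(Q)-g_t(Q_1)-g_t(Q_2)=\mathbb E\Big[(X_{Q_1}-X_{Q_2})(W)\cdot\frac1m\sum_j\psi(Z_j^t)\Big].$$
Here $|X_{Q_1}-X_{Q_2}|\le1$, $P_t(\psi)=0$, and $P_t(\psi^2)=m^2P_t(f_B^2)-\lambda|Q_1|\le m\sigma_t^2$. By Cauchy–Schwarz,
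$$g_t(Q)\le g_t(Q_1)+g_t(Q_2)+\sigma_t.\tag{11}$$

**Transferring $Q_2$ to the source.** Let $S_t(w)$ and $S_s(w)$ be the sums
$$\sum_jf_B(Z_j^t)X_{Z_j^t}(w)\qquad\text{and}\qquad r\sum_if_B(Z_i^s)X_{Z_i^s}(w),$$
each centered at its mean for fixed $w$. By (8),
$$g_t(Q_1)=\mathbb ES_t(W)-\mathbb E\Big[X_{Q_1}(W)\sum_j\big(f_B(Z_j^t)-P_t(f_B)\big)\Big]\le\mathbb ES_t(W)+\frac{\sigma_t}2.$$
In the same way, $g_s(Q_2)/r\le\mathbb ES_s(W)+\sigma_s/2$. By (9), $g_t(Q_2)\le e^{2a}g_s(Q_2)/r$. All terms on the right of (11) are nonnegative, so
$$g_t(Q)\le e^{2a}\Big(\mathbb E\max_w(S_t+S_s)(w)+2\sqrt v\Big).\tag{12}$$
Inequality (10), with $\sigma^2=v/4$ and $u=\|f_B\|_\infty/2$, now gives $g_t(Q)\le e^{2a}\Phi$.

**The second factor.** Let $\tilde g_s$ be the quantity $g_s$ for sample sizes $(m-1,n+1)$ and the same weights $a,b$. Let $\tilde W$ be the corresponding output. Both $g_t$ and $\tilde g_s$ are defined through $\mu_{m-1,n}$. Lemma 1 with $h=0$, followed by (8), gives
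$$g_t(Q_2)\le e^{a-b}\,\frac{\tilde g_s(Q_2)}r=e^{a-b}\,\frac{rn}{n+1}\,\mathbb E\sum_{i=1}^{n+1}f_B(Z_i^s)\,(X_{Z_i^s}-X_{Q_2})(\tilde W).$$
Since $(rn/(n+1))^2(n+1)\le r^2n$, centering as above and applying (10) bound the right side by $e^{a-b}\Phi$. Applying (10) to $S_t$ alone gives $g_t(Q_1)+\sigma_t\le\Phi$. By (11), $g_t(Q)\le2e^{a-b}\Phi$. ∎

### A.3 Changing the Temperature

For a deterministic function $h$ on $\mathcal W$, let
$$F=h+\sum_jX_{Z_j^t}+r\sum_iX_{Z_i^s},\qquad U=\sum_j(X_{Z_j^t}-X_{P_t}).$$
An algorithm with posterior $\mu$ has $\mathrm{gen}=\mathbb E\mu(U)/m$.

If $\mu\propto e^{\tau H}$ on a set of $K$ points, then $\tau\mu(H)$ plus the entropy of $\mu$ equals $\log\sum e^{\tau H}$. Therefore
$$\mu(H)\ge\max H-(\log K)/\tau.\tag{13}$$

**Lemma 2.** *Let $\tau>0$ and $\eta>-1$. The posterior $\mu'\propto e^{\tau(F+\eta U)}$ is a weighted Gibbs algorithm with weights $a'=\tau(1+\eta)$ and $b'=\tau r$, and with a deterministic prior proportional to $e^{\tau(h-\eta mX_{P_t})}$. Let $\mathrm{gen}'$ be its generalization error. Then every algorithm, with posterior $\mu$, satisfies*
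$$\eta\,(\mathrm{gen}-\mathrm{gen}')\le\frac{\mathbb E[\max F-\mu(F)]+d/\tau}{m}.$$

*Proof.* The first claim follows by expanding the exponent. By (13),
$$\max F+\eta\mu'(U)\ge\mu'(F+\eta U)\ge\mu(F)+\eta\mu(U)-d/\tau.$$
Rearrange and take expectations. ∎

For the α-weighted Gibbs algorithm, take $h=(\log\pi)/a$, with $h=0$ if $a=\infty$. Then $\max F-\mu(F)\le d/a$ by (13). Consequently,
$$\eta\,(\mathrm{gen}-\mathrm{gen}')\le\frac{2d}{\tau m}\qquad\text{whenever }\tau\le a.\tag{14}$$
Primes will denote quantities attached to $\mu'$. Its weight ratio is $r'=r/(1+\eta)$. For $\eta>0$ we have $\nu'\ge\nu/(1+\eta)^2$. Hence $f'\le(1+\eta)^2f$ and $M'\ge M/(1+\eta)^2$.

## Appendix B. Upper Bounds

### B.1 Proof of (4)

Take $\tau=\eta=\varepsilon/6$. Then $(1+\eta)e^{2\tau(1+\eta)}\le e^{5\varepsilon/9}\le1+\varepsilon$.

If $a\le\tau$, the claim follows from Proposition 1 with $B=\mathcal Z$, where $v=1/M$ and $\|f\|_\infty\le1/m$. Otherwise, apply the same bound to $\mu'$ and use (14):
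$$\mathrm{gen}\le e^{2\tau(1+\eta)}\Big((1+\eta)\frac{\sqrt{d/2}+2}{\sqrt M}+\frac d{6m}\Big)+\frac{72\,d}{\varepsilon^2m}.$$
This implies (4). ∎

### B.2 The Variational Problem

For $\zeta>0$, let $\theta_\zeta=\min\{\bar a,\zeta f\}$. There are two cases.

1. If $\bar a^2\nu(f>0)\le d$, every $\theta_\zeta$ is feasible in (3), and $\Psi=\bar a=\lim_{\zeta\to\infty}P_t(\theta_\zeta)$.
2. Otherwise, continuity gives $\zeta$ with $\nu(\theta_\zeta^2)=d$. This function maximizes $\theta f-\theta^2/(2\zeta)$ pointwise over $[0,\bar a]$. Integrating against $\nu$ shows that $\Psi=P_t(\theta_\zeta)$.

### B.3 Proof of (6)

Let $\gamma<\infty$. In case 1, Lemma 1 gives $\mathrm{gen}\le\frac12\min\{a,2\}\le\Psi$.

In case 2, take $B=\{\zeta f\le\bar a\}$ in Proposition 1. Then
$$\Psi=\bar aP_t(B^c)+\zeta v,\qquad d=\nu(\theta_\zeta^2)\le\zeta\,\nu(f\theta_\zeta)=\zeta\Psi.$$
It follows that $v\le dv\le\Psi^2$ and $d\|f_B\|_\infty\le d/\zeta\le\Psi$. So $\Phi\le3\Psi$, and
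$$\mathrm{gen}\le2\Psi+6e^{a-b}\Psi\le8e^{a-b}\Psi.$$
The case $\gamma=\infty$ follows by bounded convergence, since $\Psi$ is the same for all $a\ge1$.

For the second bound, let $\tau\ge1$. We claim that
$$\mathrm{gen}\le16e^{2\tau}\Psi+\frac{2d}{\tau m}.$$
If $a\le\tau$, this follows from the first bound. If $a>\tau$, use (14) with $\eta=1$ and apply the first bound to $\mu'$. Here $\Psi'\le2\Psi$, because $\bar a'=\bar a=1$ and $\theta/2$ is feasible for $\Psi$ whenever $\theta$ is feasible for $\Psi'$.

Now put $x=d/(m\Psi)$ and $\tau=1+\frac14\log(1+x)$. Then
$$\mathrm{gen}\le16e^2\,\Psi\sqrt{1+x}+\frac{8d}{m\log(e+x)}.$$
The inequality $\sqrt{1+x}\le C(1+x/\log(e+x))$ completes the proof. ∎

## Appendix C. Lower Bounds

Throughout, $P_s$ and $P_t$ are atomless. By Lyapunov's convexity theorem, any measurable set can then be divided into finitely many parts in prescribed proportions, simultaneously under both measures.

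### C.1 Partitioning the Sample Space

**Lemma 3.** *Let $\theta=\min\{\kappa,\zeta f\}$ with $\kappa\in(0,\infty]$ and $\zeta>0$. Let $\delta\in(0,1)$ and $I_\delta=\lceil\log(N/(\delta m))/\log(1+\delta)\rceil$. There are $J\le\nu(\theta^2)+I_\delta$ disjoint sets $A_1,\dots,A_J$, each of positive $P_t$-measure, such that*
$$\sum_kP_t(A_k)\min\{\kappa,\nu(A_k)^{-1/2}\}\ge\frac{1-\delta}{1+\delta}\,P_t(\theta).$$

*Proof.* Put $t_i=(1+\delta)^{-i}/m$. The set $E=\{f\le t_{I_\delta}\}$ has $P_t(E)\le Nt_{I_\delta}\le\delta$. Since $\theta$ is a nondecreasing function of $f$, we get $P_t(\theta1_E)\le\delta P_t(\theta)$.

For $1\le i\le I_\delta$, let $B_i=\{t_i<f\le t_{i-1}\}$ and $\theta_i=\min\{\kappa,\zeta t_i\}$. On $B_i$ we have $\theta_i\le\theta\le(1+\delta)\theta_i$. Divide each $B_i$ with $\nu(B_i)>0$ into $\lceil\theta_i^2\nu(B_i)\rceil$ parts of equal measure under both distributions. The total number of parts is at most $\nu(\theta^2)+I_\delta$. Every part $A\subseteq B_i$ satisfies $\min\{\kappa,\nu(A)^{-1/2}\}\ge\theta_i$. Summing over the parts proves the claim. ∎

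### C.2 Proof of (7)

**Construction.** Let $\theta_\zeta$ be feasible in (3). Apply Lemma 3 to $\theta_\zeta/2$ with $\delta=1/2$. This gives
$$\sum_kP_t(A_k)\min\{\bar a,\nu(A_k)^{-1/2}\}\ge P_t(\theta_\zeta)/6.\tag{15}$$
Also, $J\log2\le0.18d+2.72\log(2N/m)\le d$.

Choose $y:\mathcal Z\to\{-1,0,1\}$ that vanishes outside $\bigcup A_k$ and divides each $A_k$ in proportions $\frac14,\frac12,\frac14$ under both distributions. Take $\mathcal W=\{\pm1\}^J$ with the uniform prior. Set $X_z(w)=w_ky(z)/2$ on $A_k$, and $X_z=0$ elsewhere. Where $y=0$, the loss equals $1/2$ for every $w$. Replacing it there by $0$ changes neither the posterior nor $\mathrm{gen}$, so the loss can be made $\{0,1\}$-valued.

The construction is the same for all $a\ge1$, so it suffices to treat $a<\infty$.

**The generalization error.** The posterior mean of $w_k$ is $\tanh(aY_k/2)$, where
$$Y_k=\sum_j(y1_{A_k})(Z_j^t)+r\sum_i(y1_{A_k})(Z_i^s).$$
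Let $Y_k^-$ be this sum without the term of $Z_m^t$. Since $X_{P_t}=0$,
$$\mathrm{gen}=\mathbb EX_{Z_m^t}(W)=\frac18\sum_kP_t(A_k)\,\mathbb E\,\omega(Y_k^-),$$
where
$$\omega(x)=\tanh\frac{a(x+1)}2-\tanh\frac{a(x-1)}2\ge0.$$
For $|x|<1/\bar a$ we have $\omega(x)\ge0.4\,\bar a$. Indeed, if $a\ge1$, then $\omega(x)\ge\tanh\frac12$. If $a<1$, both arguments lie in $[-1,1]$, where $\tanh'\ge0.4$.

**A small-ball estimate.** Each summand of $Y_k^-$ is symmetric and is zero with probability at least $1/2$. So the characteristic function $\phi$ of $\bar aY_k^-$ is nonnegative. The variance of $Y_k^-$ is at most $\nu(A_k)$, so
$$\phi(t)\ge\tfrac12\qquad\text{for }|t|\le t_0:=\min\{1,\ \bar a^{-1}\nu(A_k)^{-1/2}\}.$$
The Fourier representation of the triangle function gives
$$\mathbb P(\bar a|Y_k^-|<1)\ge\mathbb E(1-\bar a|Y_k^-|)_+=\int_{\mathbb R}\phi(t)\,\frac{1-\cos t}{\pi t^2}\,dt\ge\frac{t_0}7.$$
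The last step uses $1-\cos t\ge\frac{11}{24}t^2$ for $|t|\le1$.

Hence $\mathbb E\,\omega(Y_k^-)\ge\frac2{35}\min\{\bar a,\nu(A_k)^{-1/2}\}$. By (15), $\mathrm{gen}\ge P_t(\theta_\zeta)/840$. By Appendix B.2, the supremum of $P_t(\theta_\zeta)$ over feasible $\theta_\zeta$ is $\Psi$. ∎

### C.3 Proof of (5)

**Construction.** Fix $\delta\in(0,1/4)$. Choose $K=K(\delta)\ge3$ so that the expected maximum of $K$ independent standard Gaussians is at least $(1-\delta)\sqrt{2\log K}$.

Apply Lemma 3 with $\kappa=\infty$ and $\zeta^2=(1-\delta)dM/\log K$. If $d\ge C_\delta\log(2N/m)$, then $I_\delta\le\delta d/\log K$, and so $J\le d/\log K$. Writing $p_k=P_t(A_k)$ and $q_k=P_s(A_k)$, we have
$$\sum_k\frac{p_k}{\sqrt{\nu(A_k)}}\ge\frac{(1-\delta)^{3/2}}{1+\delta}\sqrt{\frac d{M\log K}}.\tag{16}$$
Choose $y:\mathcal Z\to\{\pm1\}^K$ that is uniformly distributed on each $A_k$ under both distributions. Take $\mathcal W=\{1,\dots,K\}^J$ with the uniform prior. Set $X_z(w)=y_{w_k}(z)/2$ on $A_k$, and $X_z=0$ elsewhere.

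**Raising the temperature.** Since $a\ge1$, we may use (14) with $\tau=\delta$ and $\eta=-\delta$:
$$\mathrm{gen}\ge\mathrm{gen}'-\frac{2d}{\delta^2m}.\tag{17}$$
The new weights satisfy $a',b'\le\delta$, and $r'=r/(1-\delta)\le2$. The new prior is uniform because $X_{P_t}=0$. From now on, $W$, $g_t$ and $g_s$ refer to the new algorithm.

The posterior is a product over $k$. Its $k$-th factor is proportional to $e^{a'Y_k(l)}$, where
$$Y_k(l)=\frac12\sum_j(y_l1_{A_k})(Z_j^t)+\frac{r'}2\sum_i(y_l1_{A_k})(Z_i^s),\qquad1\le l\le K.$$

**The target's share in one cell.** Let $Q_k=1_{A_k}P_t$. Then $X_{Q_k}=0$, so (8) gives $\mathrm{gen}'=\sum_kg_t(Q_k)$.

On $A_k$, the function $X_z$ depends on $z$ only through $y(z)$, whose conditional law is the same under both distributions. Therefore $g_s(1_{A_k}P_s)=(q_k/p_k)\,g_s(Q_k)$. By (8) and (9),
$$\mathbb EY_k(W_k)=m\,g_t(Q_k)+r'n\,\frac{q_k}{p_k}\,g_s(Q_k)\le e^{2\delta}\,\frac{\nu'(A_k)}{p_k}\,g_t(Q_k).\tag{18}$$

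**The total gain in one cell.** The vector $Y_k$ is a sum of independent centered vectors $\xi_i\in\mathbb R^K$ with $\|\xi_i\|_\infty\le1$ and covariance $s_i^2I_K$. Their total variance is $\sigma^2:=\sum s_i^2=\nu'(A_k)/4$. For both $\xi_i$ and the Gaussian vector with the same covariance, the third moment of the sup norm is at most $C_Ks_i^2$.

For $\beta>0$, the function $x\mapsto\beta^{-1}\log\sum_le^{\beta x_l}$ is within $(\log K)/\beta$ of $\max_lx_l$. Its third derivative in direction $\xi$ is at most $8\beta^2\|\xi\|_\infty^3$ in absolute value. Replace the $\xi_i$ by Gaussians one at a time and apply Taylor's formula to this function. The expected maximum changes by at most $(\log K)/\beta+C_K\beta^2\sigma^2$, which is at most $C_K\sigma^{2/3}$ for $\beta=\sigma^{-2/3}$. Together with (13), this gives
$$\mathbb EY_k(W_k)\ge(1-\delta)\sigma\sqrt{2\log K}-C_K\sigma^{2/3}-\frac{\log K}{a'}\ge(1-2\delta)\sqrt{\frac{\nu'(A_k)\log K}2}-C_\delta.$$

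**Summing over the cells.** We have $p_k/\nu'(A_k)\le1/m$ and $\nu'\le\nu/(1-\delta)^2$. So (18) gives
$$g_t(Q_k)\ge e^{-2\delta}(1-2\delta)(1-\delta)\sqrt{\frac{\log K}2}\,\frac{p_k}{\sqrt{\nu(A_k)}}-\frac{C_\delta}m.$$
Sum over the $J\le d$ cells, and use (16) and (17):
$$\mathrm{gen}\ge(1-C\delta)\sqrt{\frac d{2M}}-\frac{C_\delta d}m.$$
Taking $\delta$ to be a small multiple of $\varepsilon$ proves (5). ∎

## Appendix D. Memorization and VC Classes

### D.1 Proof of Theorem 3

Let $K=16(m+n)^2=e^\Lambda$ and $1\le J\le m$. Divide $\mathcal Z$ into cells $A_{k,l}$, for $k\le J$ and $l\le K$, each of mass $1/(JK)$ under both distributions. Call $\bigcup_lA_{k,l}$ block $k$. Take $\mathcal W=\{1,\dots,K\}^J$ with the uniform prior. Let $\ell(w,z)=0$ on $\bigcup_kA_{k,w_k}$, and $\ell(w,z)=1$ elsewhere.

Every hypothesis has $L_P(w)=1-1/K$. The posterior chooses one cell independently in each block. A cell containing $t$ target samples and $s$ source samples has weight $e^{at+bs}$.

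Fix a block. It contains a target sample with probability $1-(1-1/J)^m\ge1-1/e$. The probability that one of its cells contains two samples is at most $(m+n)^2/(2K)=1/32$. So, with probability at least $0.6$, the block contains a target sample and none of its cells contains two samples.

On this event, the cells without a target sample have total weight at most $Ke^b\le e^a$. The chosen cell then contains a target sample with probability at least $1/2$. Since $K\ge64m$,
$$\mathrm{gen}\ge\frac{0.3J}m-\frac1K\ge\frac J{4m}.\tag{19}$$
For $\gamma=\infty$ and $r<1$, (19) follows by passing to the limit.

Finally, take $J=\min\{m,\lfloor d/\Lambda\rfloor\}$. Then $\log|\mathcal W|\le d$ and $J\ge\frac12\min\{m,d/\Lambda\}$. ∎

### D.2 Proof of Theorem 4

**Lower bound.** The class in Appendix D.1 cannot shatter two points of the same block, so its VC dimension is at most $J$. With $J=\min\{V,m\}$, inequality (19) gives $\mathrm{gen}\ge\frac14\min\{1,V/m\}$.

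Put $d=V\log2\ge4\log(2N/m)$. If $dM>m^2$, then $\sqrt{d/M}<d/m$, and this example suffices. Otherwise $\Psi=\sqrt{d/M}$. Appendix C.2 then gives a $\{0,1\}$-valued class with at most $2^V$ members and $\mathrm{gen}\ge\sqrt{d/M}/840$. Choose whichever of the two classes has the larger error.

**Upper bound.** We use three standard facts. In them, $Z_1,\dots,Z_k$ are i.i.d. from an arbitrary distribution $P$.

1. The class has an $\epsilon$-net in $L^1(P)$ of size at most $(C/\epsilon)^{CV}$, for $0<\epsilon<1$ [19, Theorem 2.6.4].
2. For bounded $\varphi\ge0$,
$$\mathbb E\sup_w\Big|\sum_i\big(\varphi(Z_i)\ell(w,Z_i)-P(\varphi\,\ell(w,\cdot))\big)\Big|\le C\sqrt{VkP(\varphi^2)}.$$
This is the uniform entropy bound with envelope $\varphi$ [19, Theorem 2.14.1]. The required covering numbers follow from fact 1, applied to measures reweighted by $\varphi^2$.
3. Consider a countable family of sets with shatter function $\mathbb S$. With probability at least $1-\delta$, every set $A$ in the family contains at most $2kP(A)+4\log(4\,\mathbb S(2k)/\delta)$ sample points. This follows from the relative deviation bound [20, Theorem 5.1].

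By fact 1, there are $\mathcal W_0\subseteq\mathcal W$ with $\log|\mathcal W_0|\le CV\log(m+n)$ and a map $w\mapsto w^\circ\in\mathcal W_0$ such that
$$(P_s+P_t)\{z:\ell(w,z)\ne\ell(w^\circ,z)\}\le\frac1{m+n}.$$
By Sauer's lemma, these disagreement sets have $\mathbb S(k)\le(k+1)^{2V}$. Let $\Delta$ be the largest number of points of $D_s$ and $D_t$ that fall in one of them. Applying fact 3 to each sample and integrating the tail gives $\mathbb E\Delta\le CV\log(m+n)$.

Take $h=0$. For every $w$,
$$|F(w)-F(w^\circ)|\le\Delta,\qquad|U(w)-U(w^\circ)|\le\Delta+1.$$
The ERM output $W$ maximizes $F$, so $F(W^\circ)\ge\max_{\mathcal W_0}F-\Delta$. Apply Lemma 2 on $\mathcal W_0$ to the algorithm that outputs $W^\circ$, with $\tau=\eta=1$:
$$\mathrm{gen}\le\mathrm{gen}'+\frac{2\,\mathbb E\Delta+1+\log|\mathcal W_0|}m.$$
Here $a'=2$ and $M'\ge M/4$. Apply (12) to $\mu'$ with $B=\mathcal Z$, and bound the maxima of $S_t$ and $S_s$ by fact 2 with $\varphi=f'$. This gives $\mathrm{gen}'\le C\sqrt{V/M'}\le2C\sqrt{V/M}$, which proves the upper bound. ∎
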